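\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{num}{Numerical application}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Asymptotic Insensitivity of Max-Min Fairness\\ in Poly-Symmetric and Weakly Coupled Processor-Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Performance formulas for processor-sharing systems with a polymatroid capacity set are usually derived for balanced fairness. Utility maximization leads instead to max-min fairness, which is sensitive to the job size distributions. We prove that this sensitivity vanishes, up to a vanishing change of capacity, in large systems that are nearly poly-symmetric with few parts compared with the number of jobs. The same holds without any symmetry when the pairwise interactions between queues are weak. We assume Poisson arrivals and a uniform form of the stability condition, and allow all size distributions with finite mean. Up to an explicit average error, the sojourn times lie between those of two systems of independent, insensitive queues. For computer clusters with small overlaps between jobs, the bounds are given by a deterministic water-filling procedure. For randomly assigned clusters with large degrees, we obtain the limiting delays in closed form.\\
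{\bf Keywords:} Processor-sharing queueing systems, max-min fairness, insensitivity, poly-symmetry, mean field.
\end{abstract}

\section{Introduction}

Tree data networks and clusters of pooled servers can be modeled as processor-sharing queues whose service rates are constrained by a polymatroid \cite{BCSV17,SV15}. Their analysis mostly relies on balanced fairness \cite{BP03}, whose stationary distribution is explicit and \emph{insensitive}: it depends on the arrival rates and job sizes only through the traffic intensities. Bonald, Comte, Shah and de Veciana \cite{BCSV17} made these formulas usable at a large scale. They evaluate them in polynomial time when the system is \emph{poly-symmetric}, that is, made of a fixed number of groups of exchangeable queues, and they deduce bounds for nearly poly-symmetric systems such as randomly assigned clusters.

Balanced fairness is, however, mainly a substitute for the allocations that sharing protocols aim at, namely max-min, proportional and alpha-fairness \cite{BMPV06}. In a polymatroid these three coincide \cite{SV16}. The resulting allocation is in general sensitive, and its stationary distribution is unknown even for exponential sizes. It is therefore natural to ask whether the large systems of \cite{BCSV17} have a predictable performance under this allocation when the size distributions are not known, and if so, what it is.

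The closest result is due to Shah and de Veciana \cite{SV16}, who bound the mean delay of alpha-fairness in large systems with exponential sizes and a symmetric, or asymptotically symmetric, capacity set. Bonald and Prouti\`ere \cite{BP04} obtain insensitive bounds for monotonic allocations, by comparing them with balanced allocations that are faster or slower in every state. For a fixed network, stability is known for non-exponential sizes \cite{B10,M07}, and proportional fairness is insensitive in heavy traffic within a class of phase-type distributions \cite{VZZ14,WMSY18}. Mean-field equations for bandwidth sharing were proposed in \cite{FFLMR01}. The idea that asymptotic independence should make processor-sharing queues insensitive appears in the study of load balancing \cite{BLP10}. The difficulty lies in proving this independence in steady state for general size distributions.

We prove it here, in the form of non-asymptotic bounds, under a uniform version of the stability condition (Assumption \ref{ass:load}). Let $N$ be the ratio of the total traffic to the peak rate of a queue, which is a lower bound on the mean number of jobs. Theorem \ref{theo:main} covers two kinds of capacity sets, together with their small multiplicative perturbations. The first are poly-symmetric with $K=o(N)$ parts, with no symmetry required of the traffic. The second have no symmetry, but each queue has little effect on the capacity left to any other. In both cases, the sojourn times are bounded, up to a small error on average over the jobs, by those of two systems of independent insensitive queues, built for a slightly larger and a slightly smaller capacity. The error is uniform over all size distributions with finite mean.

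For clusters with small overlaps, Theorem \ref{theo:cluster} gives deterministic bounds on the ratio of the sojourn time of a job to its size. Under a mild homogeneity condition, it also removes the change of capacity. For the random clusters of \cite{BCSV17}, with identical servers and degrees of a common order $d$ such that $\log n\ll d\ll n$, we deduce a closed formula. It shows that, at high load, jobs with different degrees of parallelism are served at the same rate.

The main tool is a comparison principle (Theorem \ref{theo:comp}). It bounds the stationary behavior of the real system by testing the allocation only on a typical state of a reference system. No estimate of the relaxation time is needed, which is why the size distributions play no role.

Section \ref{sec:model} describes the model and Section \ref{sec:comp} gives the comparison principle. Section \ref{sec:main} contains the insensitivity result, and Section \ref{sec:cluster} treats computer clusters. Section \ref{sec:ccl} concludes. The longer proofs are in the appendix.

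\section{System model}
\label{sec:model}

\subsection{Queues and capacity set}

Let $I=\{1,\ldots,n\}$ be a set of processor-sharing queues. Jobs arrive at the queues according to independent Poisson processes, with total rate $\lambda$. Their sizes are positive and independent. At each queue they have an arbitrary common distribution with finite mean. The traffic intensity $\rho_i>0$ of queue $i$ is its arrival rate times its mean size. For a vector $x$ we write $x(A)=\sum_{i\in A}x_i$, $|x|=x(I)$ and $I(x)=\{i:x_i>0\}$.

The vector of service rates must belong to the polymatroid
$$
\C=\{\phi\in\mathbb R_+^n:\ \phi(A)\le\mu(A),\ \forall A\subset I\},
$$
where the rank function $\mu$ is non-decreasing and submodular, with $\mu(\emptyset)=0$. A set $A$ is \emph{tight} for $\phi$ if $\phi(A)=\mu(A)$. We fix a \emph{peak rate} $r$ such that $0<\mu(\{i\})\le r$ for all $i$, and we let
$$
R=\rho(I),\qquad N=R/r .
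$$

Each order on $I$ defines a \emph{greedy vector}, whose $i$-th component is the increase in rank obtained by adding $i$ to its predecessors. We use the following facts, valid in any polymatroid \cite{F05}. Greedy vectors are feasible, and every feasible vector is dominated by a convex combination of them. If a chain of sets that includes $I$ is tight for a feasible vector, then this vector is a convex combination of greedy vectors whose orders have these sets as initial segments.

\subsection{Max-min fairness}

In state $x\in\mathbb N^n$, each job of queue $i\in I(x)$ is served at rate $u_i(x)=\phi_i(x)/x_i$. The max-min fair allocation $\phi(x)$ is the unique vector of $\C$ supported by $I(x)$ for which all the sets $\{i\in I(x):u_i(x)\le c\}$, $c\ge0$, are tight \cite{F80}. In particular, $0<u_i(x)\le r$ and $|\phi(x)|=\mu(I(x))$. The set
$$
A_c(x)=\{i\in I(x):u_i(x)<c\}
$$
is also tight. We identify a finite set of jobs $J$ with the corresponding state, and write $u_j(J)$ for the rate of job $j\in J$. The next properties are essentially known \cite{F80,SV16}.

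\begin{lemma}
\label{lem:static}
\begin{enumerate}
\item[(a)] For all $c>0$, $\sum_{i\in I(x)}x_i(c-u_i(x))^+=\max_{A\subset I}\{c\,x(A)-\mu(A)\}$.
\item[(b)] If $x\le y$, then $u_i(x)\ge u_i(y)$ for all $i\in I(x)$.
\item[(c)] Let $\Lambda$ be any set of jobs. The total rate $\sum_{j\in J\cap\Lambda}u_j(J)$ does not decrease when a job of $\Lambda$ is added to $J$, and does not increase when another job is added.
\item[(d)] If $\psi\in\C$ and $g$ is non-negative and non-increasing, then $\sum_{i\in I(x)}g(u_i(x))(\psi_i-\phi_i(x))\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_x(A)=c\,x(A)-\mu(A)$. We have
$$
G_x(A)\le\sum_{i\in A}(cx_i-\phi_i(x))\le\sum_{i\in A_c(x)}(cx_i-\phi_i(x))=G_x(A_c(x)).
$$
This proves (a) and shows that every maximizer contains $A_c(x)$. Now let $A=A_c(x)$ and $B=A_c(y)$. By submodularity, $G_x(A)-G_x(A\cap B)\le G_y(A\cup B)-G_y(B)\le0$. Hence $A\subset B$ for every $c$, which is (b). The second half of (c) follows from (b). So does the first half, since the rate of $\Lambda$ is the rank of the set of active queues minus the rate of the other jobs. For (d), write the vector $(g(u_i(x)):i\in I(x))$ as a non-negative combination of indicators of tight sets.
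\end{proof}

When $g$ is a negative power, (d) is the optimality condition of the corresponding alpha-fair allocation. All our results thus apply to these allocations, including proportional fairness.

We also use the usual pathwise comparison \cite{BP04}. Take two systems that start empty and receive the same jobs. Suppose that the rate of a job in state $x$ of the first is at least its rate in state $y$ of the second whenever $x\le y$. By induction on the arrivals and departures, no job leaves the first system later than the second.

\subsection{Load condition}

For $\theta\in\mathbb R_+^n$, let $P_\theta$ be a random state with independent Poisson components of means $\rho_i\theta_i$. It is the stationary state of the infinite-server system in which each job of queue $i$ is served at rate $1/\theta_i$. Define the rank function
$$
f_\theta(A)=\E[\mu(A\cap I(P_\theta))],\qquad A\subset I.
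$$
A scalar subscript stands for a constant vector. The greedy vector of $f_\theta$ for a given order is the mean, in state $P_\theta$, of the \emph{priority allocation} that serves the active queues greedily in this order.

\begin{ass}
\label{ass:load}
The constants $0<\alpha<1$ and $a\ge1$ satisfy $\rho(A)\le\alpha f_{a/r}(A)$ for all $A\subset I$.
\end{ass}

Since $f_t\to\mu$ as $t\to\infty$, such constants exist whenever $\rho$ is in the interior of $\C$. Our asymptotic statements require that they remain fixed as the system grows. This is a natural requirement. If some scheduler completes every job within $a/r$ times its size, then its state is dominated by $P_{a/r}$, so the condition holds with $\alpha=1$.

\begin{example}
\label{ex:dense}
Suppose that $\rho\in\alpha_0\C$ with $\alpha_0<1$, and that $\rho_i\ge r/\Gamma$ for all $i$. Submodularity gives $f_{a/r}\ge(1-e^{-a/\Gamma})\mu$. Assumption \ref{ass:load} then holds with constants that depend only on $\alpha_0$ and $\Gamma$, and $N\ge n/\Gamma$. Section \ref{subsec:random} gives examples in which most queues are empty.
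\end{example}

Throughout the paper, we let
$$
\gamma=\frac{(1-\alpha)^2}{8a^2}.
$$

\subsection{Performance metrics}

We run the arrivals on the whole time axis. A \emph{stationary system} assigns to each job a finite sojourn time and a service rate function whose integral is its size, in a way that commutes with time shifts of the input. It need not respect the capacity constraints. All the systems that we compare receive the same jobs.

We denote by $\E^0$ the expectation for a typical job and by $\sigma$ the size of this job, so that $\lambda\E^0[\sigma]=R$. For non-negative functions $g_j(t)$ attached to the jobs in a stationary way, Campbell's formula reads
\begin{equation}
\label{eq:campbell}
\E\sum_jg_j(0)=\lambda\,\E^0\int g(t)\,dt .
\end{equation}
These functions may depend on the future. The following lemma is proved in Appendix \ref{app:tail}.

\begin{lemma}
\label{lem:tail}
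Under Assumption \ref{ass:load}, for all $\tau>0$ and $z\ge(1+\alpha)/2$,
\begin{equation}
\label{eq:snapshot}
\E\max_{A\subset I}\{P_\tau(A)/\tau-z\mu(A)\}\le2Re^{-\gamma r\tau}.
\end{equation}
The max-min fair system has a stationary version, with which the initially empty system coincides after a finite time. Its state $X$ satisfies
\begin{equation}
\label{eq:tail}
\E[\mu(A_{1/\tau}(X))]\le\frac{4R}{1-\alpha}e^{-\gamma r\tau},\qquad\forall\tau>0.
\end{equation}
\end{lemma}

We write $T$ for the sojourn time of the typical job in this system, and $L_i=\E[X_i]$. Since $T\ge\sigma/r$, we have $\E^0[T]\ge\E^0[\sigma]/r$ and $\sum_iL_i\ge N$. Errors expressed as multiples of $\E^0[\sigma]/r$ or $N$ are therefore relative errors.

\section{Comparison principle}
\label{sec:comp}

Consider any stationary system, called the \emph{reference}. Let $T'$ be the sojourn time of the typical job in the reference, $Y$ the set of jobs present at time $0$, and $c_j$ the rate of job $j\in Y$ at that time.

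\begin{theorem}
\label{theo:comp}
Under Assumption \ref{ass:load}, for all $0<\eta<1$,
\begin{align}
\eta\lambda\,\E^0[\sigma;T>T']&\le\E\sum_{j\in Y}\big(c_j-(1-\eta)u_j(Y)\big)^+,\label{eq:late}\\
\eta\lambda\,\E^0[\sigma;T<T']&\le\E\sum_{j\in Y}\big((1+\eta)u_j(Y)-c_j\big)^+.\label{eq:early}
\end{align}
If the reference always serves each job at rate at least $1/\tau$, then
\begin{align}
\E^0[(T-T')^+]&\le\tau\,\E^0[\sigma;T>T']+\frac{4e^{-\gamma r\tau}}{(1-\alpha)\gamma}\frac{\E^0[\sigma]}r,\label{eq:latetime}\\
\E^0[(T'-T)^+]&\le\tau\,\E^0[\sigma;T<T'].\label{eq:earlytime}
\end{align}
\end{theorem}

\begin{proof}
Let $\Lambda$ be the set of jobs that leave the max-min fair system strictly later than the reference, and let $p=\lambda\E^0[\sigma;T>T']$. Both systems serve these jobs entirely, so \eqref{eq:campbell} gives
$$
p=\E\sum_{j\in X\cap\Lambda}u_j(X)=\E\sum_{j\in Y\cap\Lambda}c_j .
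$$
By definition of $\Lambda$, we have $X\cap\Lambda\supset Y\cap\Lambda$ and $X\setminus\Lambda\subset Y\setminus\Lambda$. Lemma \ref{lem:static}(c) yields
$$
\sum_{j\in X\cap\Lambda}u_j(X)\ge\sum_{j\in Y\cap\Lambda}u_j(Y).
$$
Hence $\eta p=p-(1-\eta)p\le\E\sum_{j\in Y\cap\Lambda}(c_j-(1-\eta)u_j(Y))$, which proves \eqref{eq:late}. For the jobs that leave strictly earlier, the inclusions are reversed, and the same argument gives \eqref{eq:early}.

Again by \eqref{eq:campbell},
$$
\lambda\E^0[(T-T')^+]\le\E|X\cap\Lambda|=\int_0^\infty\E\sum_{j\in X\cap\Lambda}u_j(X)1_{u_j(X)<1/t}\,dt .
$$
The integrand is at most $p$, and also at most $\E[\mu(A_{1/t}(X))]$. Using the first bound for $t\le\tau$ and \eqref{eq:tail} for $t>\tau$ gives \eqref{eq:latetime}. Finally, \eqref{eq:earlytime} follows from $T'\le\tau\sigma$.
\end{proof}

The right-hand sides of \eqref{eq:late} and \eqref{eq:early} involve only the reference at a single instant. The argument is in the spirit of the observation of Crandall and Tartar \cite{CT80} that maps preserving both order and mass are non-expansive in $L^1$.

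\section{Insensitivity}
\label{sec:main}

\subsection{Definition}

Following \cite{BCSV17}, a rank function $\nu$ is \emph{poly-symmetric with $K$ parts} if there is a partition $(I_1,\ldots,I_K)$ of $I$ such that $\nu(A)$ is a function of $(|A\cap I_1|,\ldots,|A\cap I_K|)$. We say that $\nu$ is \emph{$\delta$-weakly coupled} if
$$
\nu(A\cup\{i\})+\nu(A\cup\{l\})-\nu(A\cup\{i,l\})-\nu(A)\le\delta r
$$
for all $A\subset I$ and all distinct $i,l\notin A$. In words, activating one queue lowers the capacity left to another by at most $\delta r$.

\begin{definition}
\label{def:diffuse}
The system is \emph{$\xi$-diffuse} if there are $\epsilon\ge0$ and a rank function $\nu$, with $\nu(\{i\})\le r$ for all $i$ and $\nu/(1+\epsilon)\le\mu\le(1+\epsilon)\nu$, such that one of the following holds:
\begin{enumerate}
\item[(i)] $\nu$ is poly-symmetric with $K$ parts and $\sqrt\epsilon+(K/N)^{1/3}\le\xi$;
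\item[(ii)] $\nu$ is $\delta$-weakly coupled and $\sqrt\epsilon+\delta^{1/4}\le\xi$.
\end{enumerate}
\end{definition}

\begin{example}
In the setting of Example \ref{ex:dense}, poly-symmetric capacity sets with $K=o(n)$ parts are $o(1)$-diffuse. A cluster in which any two classes share servers of total capacity at most $\delta r$ is $\delta^{1/4}$-diffuse, whatever its assignment graph. Some condition of this kind is needed: many independent copies of a fixed system are exactly as sensitive as a single copy.
\end{example}

Let $v_i(x)$ be the max-min fair rate of a job of queue $i$ for the rank function $\nu$. The next lemma says that, when the queues are independent, the rate of a job is almost determined by the length of its own queue. It is proved in Appendix \ref{app:conc}.

\begin{lemma}
\label{lem:conc}
Consider a $\xi$-diffuse system. Let $Y$ be a random state with independent components and let $M\ge\max(N,\E|Y|)$. Then
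$$
\E\sum_{i\in I(Y)}Y_i\,\big|u_i(Y)-\E[v_i(Y)\mid Y_i]\big|\le8\xi rM .
$$
\end{lemma}

\subsection{Mean-field system}

Fix a speed $z>0$ and a cutoff $\tau>0$. Consider $n$ independent processor-sharing queues, where each job of queue $i$ is served at rate $c_i(m)\ge1/\tau$ when this queue holds $m$ jobs. Each queue is dominated by an infinite-server queue, and so has a unique stationary version. Such queues are insensitive \cite[Theorem 1]{Z07}: for all size distributions with finite mean,
\begin{equation}
\label{eq:product}
\PP\{Y=x\}\propto\prod_{i\in I}\frac{\rho_i^{x_i}}{x_i!\,c_i(1)\cdots c_i(x_i)},\qquad x\in\mathbb N^n .
\end{equation}
The \emph{mean-field system at speed $z$} is given by the largest solution of
\begin{equation}
\label{eq:mf}
c_i(m)=\max\big\{1/\tau,\ z\,\E[v_i(Y)\mid Y_i=m]\big\},\qquad i\in I,\ m\ge1 .
\end{equation}

This solution exists. Lowering the rates makes \eqref{eq:product} stochastically larger, which lowers the right-hand side of \eqref{eq:mf} by Lemma \ref{lem:static}(b). The iteration started from the constant $\max(1/\tau,zr)$ is therefore non-increasing and stays above every solution. Its limit is a solution by dominated convergence.

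The iteration also shows that $c_i(m)$ is non-increasing in $m$ and non-decreasing in $z$. By pathwise comparison, all sojourn times are non-increasing in $z$. Equations \eqref{eq:product} and \eqref{eq:mf} involve the traffic only through $\rho$. In the poly-symmetric case with equal intensities within each part, there is one unknown function per part.

\subsection{Performance bounds}

We can now state the main result.

\begin{theorem}
\label{theo:main}
Consider a $\xi$-diffuse system, with $0<\xi\le1/2$, that satisfies Assumption \ref{ass:load}. Let $\Theta=\gamma^{-1}\log(1/\xi)$ and $0<\eta\le(1-\alpha)/2$. Let $T_+\le T_-$ be the sojourn times of the typical job in the mean-field systems at speeds $1+\eta$ and $1-\eta$, with cutoff $\tau=\Theta/r$. For all size distributions with finite mean,
\begin{align}
\E^0\big[\sigma;T\notin[T_+,T_-]\big]&\le\frac{22\,\xi\Theta}\eta\,\E^0[\sigma],\label{eq:main1}\\
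\E^0\big[(T-T_-)^++(T_+-T)^+\big]&\le\frac{22\,\xi\Theta^2}\eta\,\frac{\E^0[\sigma]}r.\label{eq:main2}
\end{align}
Consequently, the states $Y_+$ and $Y_-$ of these systems, whose distributions are of the insensitive product form \eqref{eq:product}, satisfy
\begin{equation}
\label{eq:main3}
\sum_{i\in I}\E\big[(X_i-Y_{i,-})^++(Y_{i,+}-X_i)^+\big]\le\frac{22\,\xi\Theta^2}\eta\,N .
\end{equation}
\end{theorem}

\begin{proof}
Note that $\Theta\ge8\log2>5$ and $e^{-\gamma r\tau}=\xi$. Let $Y$ be the state of the mean-field system at speed $z=1\pm\eta$, and let $\bar v_i=\E[v_i(Y)\mid Y_i]$. Since $Y$ is stochastically dominated by $P_\tau$, Lemma \ref{lem:conc} applies with $M=\tau R=\Theta N$ and gives
$$
\E\sum_{i\in I(Y)}Y_i|u_i(Y)-\bar v_i|\le8\xi\Theta R .
$$

For $z=1+\eta\le3/2$, equation \eqref{eq:mf} gives $(zu_i(Y)-c_i(Y_i))^+\le z|u_i(Y)-\bar v_i|$. The right-hand side of \eqref{eq:early} is thus at most $12\xi\Theta R$.

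For $z=1-\eta$, we have
$$
(c_i(Y_i)-zu_i(Y))^+\le|u_i(Y)-\bar v_i|+(1/\tau-zu_i(Y))^+ .
$$
By Lemma \ref{lem:static}(a), the sum of the last term over all jobs equals $\max_A\{Y(A)/\tau-z\mu(A)\}$. This is a non-decreasing function of $Y$, so its mean is at most $2\xi R$ by \eqref{eq:snapshot}. The right-hand side of \eqref{eq:late} is thus at most $9\xi\Theta R$.

This proves \eqref{eq:main1}, with the constant $21$. Inequality \eqref{eq:main2} follows from \eqref{eq:latetime} and \eqref{eq:earlytime}, because $4/((1-\alpha)\gamma)\le2\Theta/(\eta\log2)\le\Theta^2/\eta$. Finally, \eqref{eq:campbell} shows that $\lambda$ times the left-hand side of \eqref{eq:main2} is the mean number of jobs in $X\setminus Y_-$ or in $Y_+\setminus X$. This gives \eqref{eq:main3}.
\end{proof}

With $\eta=\sqrt\xi$, both the change of capacity and the errors vanish as $\xi\to0$. The two bounds can remain apart only where the mean-field system reacts abruptly to a change of speed. By monotonicity, there are few such speeds.

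\begin{coro}
\label{coro:insens}
Consider a sequence of $\xi$-diffuse systems, with $\xi\to0$, that satisfy Assumption \ref{ass:load} with fixed $\alpha$ and $a$. For each system, take any two families of arrival rates and size distributions with the same traffic intensities $\rho$. Let $L_i(z)$ and $\tilde L_i(z)$ be the corresponding mean queue lengths under max-min fairness in $z\C$. Then
$$
\frac1N\int_1^2\sum_{i\in I}|L_i(z)-\tilde L_i(z)|\,dz=O\big(\sqrt\xi\log^2(1/\xi)\big),
$$
where the constant depends only on $\alpha$ and $a$.
\end{coro}

\begin{proof}
Let $\eta=\sqrt\xi$. For $\xi$ small enough, Theorem \ref{theo:main} applies to $z\mu$ and $z\nu$ for every $z\in[1,2]$, with the parameters $2r$, $2a$ and $2\xi$. The cutoff is then the same for all $z$, and $\tau R=O(N\log(1/\xi))$. Let $H(z)$ be the mean number of jobs in the mean-field system of $\nu$ at speed $z$. By \eqref{eq:main3},
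$$
\sum_i|L_i(z)-\tilde L_i(z)|\le H((1-\eta)z)-H((1+\eta)z)+O\big(N\sqrt\xi\log^2(1/\xi)\big).
$$
Since $H$ is non-increasing and $0\le H\le\tau R$, the difference on the right is non-negative, and its integral over $[1,2]$ against $dz/z$ is at most $\tau R\log\frac{1+\eta}{1-\eta}$.
\end{proof}

\section{Application to computer clusters}
\label{sec:cluster}

\subsection{Water-filling}

Consider $m$ servers, where server $s$ has capacity $\mu_s$. The jobs of queue $i$, or \emph{class} $i$, can be processed in parallel by the servers of a set $S_i$. The rank $\mu(A)$ is the total capacity of $\bigcup_{i\in A}S_i$ \cite{SV15}, so that
$$
f_\theta(A)=\sum_s\mu_s\Big(1-\exp\Big(-\sum_{i\in A:\,s\in S_i}\rho_i\theta_i\Big)\Big).
$$
Given a positive vector $b$, we look for a positive vector $\theta$ such that
\begin{equation}
\label{eq:wf}
b(A)\le f_\theta(A)\ \text{ for all }A\subset I,\quad\text{with equality for the sets }\{i:\theta_i\ge t\},\ t>0 .
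\end{equation}
Call an allocation \emph{$\theta$-ordered} if each server that can serve a job gives all its capacity to the active classes with the largest $\theta_i$ among those it can serve. The mean of such an allocation in state $P_\theta$ is a vector $b$ that satisfies \eqref{eq:wf}. Conversely, by the properties of greedy vectors, \eqref{eq:wf} implies that $b$ is the mean of a convex combination of $\theta$-ordered priority allocations.

\begin{lemma}
\label{lem:wf}
If $\theta$ and $\theta'$ solve \eqref{eq:wf} for $b$ and $b'$ with $b\le b'$, then $\theta\le\theta'$. If $b(A)\le f_t(A)$ for all $A$ and some scalar $t$, then \eqref{eq:wf} has a unique solution $\theta(b)$, and its components are at most $t$.
\end{lemma}

\begin{proof}
Suppose that $\Lambda=\{i:\theta_i>\theta'_i\}$ is not empty. Couple the states $P=P_\theta$ and $P'=P_{\theta'}$ by thinning, so that $P\ge P'$ on $\Lambda$ and $P\le P'$ elsewhere. Assume that a server gives some capacity to $i\in\Lambda$ in state $P'$ under a $\theta'$-ordered allocation. Then $i$ is active in $P$. Any class $l\notin\Lambda$ of this server that is active in $P$ is also active in $P'$, so $\theta_i>\theta'_i\ge\theta'_l\ge\theta_l$. The server thus gives all its capacity to $\Lambda$ in state $P$ under a $\theta$-ordered allocation. Since $P'=0\ne P$ with positive probability, we get $b(\Lambda)>b'(\Lambda)$, a contradiction. This proves the first claim and uniqueness.

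For existence, start with all components equal to $t$ and an empty set $B$ of frozen classes. Lower the components outside $B$ together until $b(A)=f_\theta(A)$ for some $A\not\subset B$. This happens before they reach $0$, where we would have $f_\theta(I)=b(B)<b(I)$. Since $f_\theta-b$ is non-negative and submodular, it also vanishes on $A\cup B$. Freeze this set and repeat. After at most $n$ steps, \eqref{eq:wf} holds.
\end{proof}

Each step of this procedure is a one-dimensional search in which feasibility is tested by minimizing a submodular function.

\subsection{Performance metrics}

Let $o_{il}=\sum_{s\in S_i\cap S_l}\mu_s$ be the capacity shared by classes $i$ and $l$, so that $o_{ii}=\mu(\{i\})$. We define the \emph{overlap} of the cluster by
$$
\omega=\frac1{Rr^3}\sum_{i,l\in I}\rho_i\rho_l\,o_{il}^2 .
$$
When $\omega$ is small, the reference can be an infinite-server system. The proof of the next theorem is in Appendix \ref{app:cluster}.

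\begin{theorem}
\label{theo:cluster}
Consider a cluster with $\omega\le1/2$ that satisfies Assumption \ref{ass:load}, with arbitrary size distributions of finite mean. Let $0<\eta\le(1-\alpha)/2$ and $\theta_\pm=\theta(\rho/(1\pm\eta))$. If $i$ denotes the class of the typical job, then
\begin{equation}
\label{eq:cluster1}
\E^0\big[\sigma;T/\sigma\notin[\theta_{i,+},\theta_{i,-}]\big]\le\frac{3\sqrt{a^3\omega}}\eta\,\E^0[\sigma].
\end{equation}
Suppose in addition that $\mu(\{l\})\ge r/\Gamma$ for each class $l$ and $\sum_{l:s\in S_l}\rho_l\le\Gamma r$ for each server $s$. Then, with $\theta=\theta(\rho)$,
\begin{equation}
\label{eq:cluster2}
\E^0|T-\theta_i\sigma|\le C\omega^{1/4}\log(1/\omega)\,\frac{\E^0[\sigma]}r,
\end{equation}
where $C$ depends only on $\alpha$, $a$ and $\Gamma$. In particular, $\sum_l|L_l-\rho_l\theta_l|\le C\omega^{1/4}\log(1/\omega)N$.
\end{theorem}

\subsection{Balanced and random assignments}
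\label{subsec:random}

Consider a sequence of clusters with $m$ unit servers, whose classes are divided into a fixed number of parts $I_1,\ldots,I_K$. Each class of $I_k$ has $d_k$ servers, and $r=\max_kd_k$. For some scale $d$, we assume that $d_k/d\to\kappa_k$, where $0<\kappa_1\le\cdots\le\kappa_K$. We call the sequence \emph{balanced} if $\omega\to0$ and, uniformly over the servers $s$,
$$
\frac1{d_k}\sum_{i\in I_k:\,s\in S_i}\rho_i\to\beta_k>0,\qquad\text{where }\beta_1+\cdots+\beta_K<1 .
$$
Thus $\beta_k$ is the load due to part $k$. Let $B_k=\sum_{l\le k}\beta_l$ and $D_k=\sum_{l\le k}\beta_l\kappa_l$, with $B_0=D_0=0$. The following result is proved in Appendix \ref{app:closed}.

\begin{coro}
\label{coro:closed}
For a balanced sequence of clusters, define
\begin{equation}
\label{eq:closed}
t_k=\min_{0\le p<k}\ \max_{k\le q\le K}\ \frac1{D_q-D_p}\log\frac{1-B_p}{1-B_q}.
\end{equation}
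If $k$ denotes the part of the typical job, then $\E^0|T-t_k\sigma/d|=o(\E^0[\sigma]/d)$, uniformly over the size distributions with finite mean. The mean number of jobs in part $k$ is asymptotic to $\beta_kt_km/d$.
\end{coro}

\paragraph{Random assignment.}
In the model of \cite[Section 4.3]{BCSV17}, each part has $n$ classes, $m$ is proportional to $n$, and the sets $S_i$ are drawn independently and uniformly among those of the prescribed size. Take $\rho_i=\beta_km/n$ in part $k$, and suppose that $\log n\ll d\ll n$. The number of classes of part $k$ at a server is binomial with mean $nd_k/m\gg\log n$. By the Chernoff and union bounds, these numbers are uniformly equivalent to their means. For $i\ne l$, the variable $o_{il}$ is hypergeometric, so $\E[o_{il}^2]\le r^2/m+r^4/m^2$. Hence $\E[\omega]=O(1/d+d/m)$. The conclusions of Corollary \ref{coro:closed} therefore hold in probability with respect to the assignment.

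\paragraph{Comparison with balanced fairness.}
Suppose now that part $k$ has one class for each set of $d_k$ servers, that these classes share the traffic $\beta_km$ equally, and that $1\ll d\ll m$. The same computation shows that the sequence is balanced. Under balanced fairness, the recursion of \cite{BCM17} gives the mean number of jobs in part $k$ as
$$
\sum_{h=1}^m\frac{\beta_kp_{k,h}}{1-\sum_l\beta_lp_{l,h}},\qquad p_{k,h}=\binom{h-1}{d_k-1}\Big/\binom{m-1}{d_k-1}.
$$
Setting $h=m(1-y/d)$ and using dominated convergence, we find that the counterpart of $t_k$ is
\begin{equation}
\label{eq:bf}
\int_0^\infty\frac{e^{-\kappa_ky}}{1-\sum_l\beta_le^{-\kappa_ly}}\,dy .
\end{equation}
For $K=1$, both \eqref{eq:closed} and \eqref{eq:bf} reduce to the logarithmic formula of \cite{SV15,SV16}. With several degrees, they differ in general. Expression \eqref{eq:bf} is strictly decreasing in the degree. By contrast, for a fixed traffic mix, all the $t_k$ are equal once the total load is close enough to $1$.

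\begin{num}
As in \cite{BCSV17}, take $d_1=20$, $d_2=40$ and $\beta_2=2\beta_1$, and let $\beta$ be the total load. According to \eqref{eq:closed}, the jobs of the first part are not affected by those of the second as long as $1-\beta\ge(1-\beta/3)^5$, that is, up to $\beta\approx0.78$. Above this load, all jobs are served at the same rate, so that doubling the degree brings no advantage. At $\beta=0.9$, the limiting formulas give a service rate of $13.0$ for both parts under max-min fairness, against $9.6$ and $14.3$ under balanced fairness.
\end{num}

\section{Conclusion}
\label{sec:ccl}

Under a uniform load condition, max-min fairness becomes insensitive in large poly-symmetric or weakly coupled systems, up to a vanishing change of capacity. Its performance is described by independent queues. In clusters with small overlaps, it is described by a deterministic water-filling procedure, whose solution need not agree with the predictions of balanced fairness.

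The bounds are averages over the jobs, and their constants are too large to be used numerically. We do not know whether the change of capacity can be removed in general, as it is in \eqref{eq:cluster2}. It would also be interesting to treat networks that are not polymatroids, where the monotonicity used in Theorem \ref{theo:comp} may fail.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:tail}}
\label{app:tail}

\subsection{Inequality \eqref{eq:snapshot}}

Let $t=a/r$. The left-hand side of \eqref{eq:snapshot} is at most $R$, which is enough when $\tau<t$, since $e^{\gamma a}<2$. It is non-increasing in $\tau$ by Jensen's inequality, because $P_\tau/\tau$ is the conditional mean of $P_{\tau'}/\tau'$ when $P_{\tau'}$ is obtained from $P_\tau$ by thinning. It is thus enough to prove the bound $Re^{-\gamma ak}$ when $\tau=kt$ for an integer $k\ge1$.

By Assumption \ref{ass:load}, some convex combination $\psi(\cdot)$ of priority allocations satisfies $\E[\psi_i(P_t)]\ge\rho_i/\alpha$ for all $i$. Let $w_i(x)=\psi_i(x)/x_i\in[0,r]$. For a vector $P$ with independent Poisson components, we have
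\begin{equation}
\label{eq:mecke}
\E[P_i\,g(P)]=\E[P_i]\,\E[g(P+e_i)],
\end{equation}
where $e_i$ is the $i$-th unit vector. Hence $\E[w_i(P_t+e_i)]\ge1/(\alpha t)$.

We use an averaging device from Hoeffding's treatment of $U$-statistics \cite{H63}. Give each job of a state $x$ an independent uniform color in $\{1,\ldots,k\}$, and let $x^h$ be the state formed by color $h$. The vector $\bar\psi(x)=\E[\psi(x^1)]$ is in $\C$. With $\bar w_i(x)=\bar\psi_i(x)/x_i$, it follows that
$$
\max_A\{x(A)/\tau-z\mu(A)\}\le\sum_{i\in I(x)}x_i(1/\tau-z\bar w_i(x))^+ .
$$
Moreover, $\bar w_i(x+e_i)=\frac1k\E[w_i(x^1+e_i)]$. Now take $x=P_\tau$. The $k$ colored states are independent copies of $P_t$. Let $V_i$ be the average of $w_i(P_\tau^h+e_i)$ over $h$. By symmetry, $k\bar w_i(P_\tau+e_i)=\E[V_i\mid P_\tau]$. By \eqref{eq:mecke} and Jensen's inequality, the left-hand side of \eqref{eq:snapshot} is at most
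$$
\sum_i\rho_i\,\E[(1-ztV_i)^+]\le\sum_i\rho_i\,\PP\{V_i<(\alpha/z)\E[V_i]\}.
$$
The variable $kV_i/r$ is a sum of independent variables with values in $[0,1]$, and its mean is at least $k/a$. Since $1-\alpha/z\ge(1-\alpha)/2$, the Chernoff bound shows that each probability is at most $\exp(-(1-\alpha)^2k/(8a))=e^{-\gamma ak}$.

\subsection{Stationary regime and inequality \eqref{eq:tail}}

Consider any stationary system, with finite state $Z$, in which each job $j$ is served at rate at least $u_j(Z)$. Let $c=1/\tau$. For a job $j$ of size $\sigma_j$, let $W_j$ be the time interval of length $\sigma_j/c$ that starts at its arrival. Let $E_j$ be the set of times at which it is present and $u_j(Z)<c$. We claim that
$$
\int_{E_j}u_j(Z(t))\,dt\le c\,|E_j\cap W_j| .
$$
This is clear if the job leaves by the end of $W_j$. Otherwise, it receives at least $c|W_j\setminus E_j|$ units of service outside $E_j$, out of a total of $\sigma_j=c|W_j|$, and the claim follows.

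The jobs such that $0\in W_j$ form a copy of $P_\tau$. With $A=A_c(Z)$, formula \eqref{eq:campbell} therefore gives $\E[\mu(A)]\le\E[P_\tau(A)]/\tau$. Subtracting $\frac{1+\alpha}2\E[\mu(A)]$ and using \eqref{eq:snapshot} proves \eqref{eq:tail} for $Z$. Since $|x|=\int_0^\infty\mu(A_{1/\tau}(x))\,d\tau$ in any state $x$, we also get
\begin{equation}
\label{eq:apriori}
\E|Z|\le\frac{4N}{(1-\alpha)\gamma}.
\end{equation}

It remains to construct $X$. For $c_0>0$, serve each job at rate $\max(u_j,c_0)$. This system is dominated by an infinite-server system, so it has a stationary version, built separately on each busy period of the latter. As $c_0\downarrow0$, the sojourn times increase by pathwise comparison. By \eqref{eq:apriori} and Little's law, their limits have a finite mean. In the limit, only finitely many jobs are present during any bounded time interval. On such an interval, the floor $c_0$ is eventually inactive, and the limit follows the max-min fair dynamics by dominated convergence. This defines $X$, to which the preceding argument applies.

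The work present at time $0$ is finite and independent of future arrivals. The system is thus empty with positive probability, and by ergodicity at arbitrarily large times. The initially empty system is dominated by it, and coincides with it from the first such time onward. \qed

\section{Proof of Lemma \ref{lem:conc}}
\label{app:conc}

\subsection{Reduction to the rank function $\nu$}

Apply Lemma \ref{lem:static}(d) with $g(u)=1/u$ to both $\mu$ and $\nu$, taking for $\psi$ the other allocation divided by $1+\epsilon$. We find that $\sum_ix_iv_i/u_i$ and $\sum_ix_iu_i/v_i$ are both at most $(1+\epsilon)|x|$. Adding these inequalities gives $\sum_ix_i(u_i-v_i)^2/(u_iv_i)\le2\epsilon|x|$. Since $u_iv_i\le r^2$, the Cauchy--Schwarz inequality yields
$$
\sum_{i\in I(x)}x_i|u_i(x)-v_i(x)|\le\sqrt{2\epsilon}\,r|x| .
$$
In the rest of this appendix, $\phi$ is the max-min fair allocation of $\nu$. Let
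$$
\Delta=\sum_i\E\big|\phi_i(Y)-\E[\phi_i(Y)\mid Y_i]\big| .
$$
It suffices to prove that $\Delta\le8(K/M)^{1/3}rM$ in case (i), and $\Delta\le\delta^{1/4}rM$ in case (ii).

Suppose that $x\le x'$ differ only in component $l$. The rates of the other queues decrease, and
\begin{equation}
\label{eq:influence}
\sum_{i\ne l}|\phi_i(x)-\phi_i(x')|=\nu(I(x))-\nu(I(x'))+\phi_l(x')-\phi_l(x)\le r .
\end{equation}
Let $Y^{(l)}$ be the state obtained by replacing $Y_l$ with an independent copy. We have $\sum_l\PP\{Y^{(l)}\ne Y\}\le2\sum_l\PP\{Y_l>0\}\le2M$. The Efron--Stein inequality \cite{BLM13} states that $\mathrm{Var}\,F(Y)\le\frac12\sum_l\E[(F(Y)-F(Y^{(l)}))^2]$ for any bounded function $F$.

\subsection{Poly-symmetric case}

For $h\ge1$, let $J_{k,h}$ be the set of queues of part $k$ that hold $h$ jobs. By uniqueness of the allocation, they all have the same rate. Choose a constant $b_{k,h}\in[0,r]$ such that
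$$
Z_{k,h}=\sum_{i\in J_{k,h}}(\phi_i(Y)-b_{k,h})
$$
has mean zero. Then $|Z_{k,h}|=\sum_{i\in J_{k,h}}|\phi_i(Y)-b_{k,h}|$. The $L^1$ distance from $\phi_i(Y)$ to its conditional mean given $Y_i$ is at most twice its distance to any function of $Y_i$. Hence $\Delta\le2\sum_{k,h}\E|Z_{k,h}|$.

Replacing $Y$ with $Y^{(l)}$ changes the family $(Z_{k,h})$ by at most $3r$ in $\ell^1$ norm. Indeed, queue $l$ contributes at most $2r$, and the others at most $r$ by \eqref{eq:influence}. The Efron--Stein inequality gives $\sum_{k,h}\E[Z_{k,h}^2]\le9r^2M$. For any real $H>0$, we use the Cauchy--Schwarz inequality for $h\le H$, and the fact that at most $|Y|/H$ queues hold more than $H$ jobs. This yields
$$
\sum_{k,h}\E|Z_{k,h}|\le3r\sqrt{KHM}+rM/H .
$$
The choice $H=(M/K)^{1/3}$ gives the announced bound.

\subsection{Weakly coupled case}

Let $x\le x'$ differ only in component $l$. For $i\in I(x)\setminus\{l\}$, let $g_i=v_i(x)-v_i(x')\ge0$. We first show that $g_i\le\sqrt\delta\,r$. Define
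$$
A=\{k\in I(x):v_k(x)<v_i(x)\},\qquad B=\{k\in I(x')\setminus\{i\}:v_k(x')\le v_i(x')\}.
$$
The set $A$ is tight in state $x$ and the set $B\cup\{i\}$ is tight in state $x'$. Therefore
\begin{align*}
\phi_i(x)&\le\nu(A\cup\{i\})-\nu(A),\\
\phi_i(x')&\ge\nu(B\cup\{i\})-\nu(B)\ge\nu(A\cup B\cup\{i\})-\nu(A\cup B).
\end{align*}
Adding the elements of $B\setminus A$ to $A$ one at a time, we get $g_i\le x_ig_i\le\delta r|B\setminus A|$.

On the other hand, each $k\in B\setminus A$ other than $l$ satisfies $v_k(x)\ge v_i(x)$ and $v_k(x')\le v_i(x')$, so that $g_k\ge g_i$. Counting $i$ itself, at least $|B\setminus A|$ queues lose a rate of $g_i$ or more. By \eqref{eq:influence}, $|B\setminus A|g_i\le r$. The two inequalities give $g_i^2\le\delta r^2$.

Using \eqref{eq:influence} again, we obtain $\sum_{i\ne l}x_ig_i^2\le\sqrt\delta\,r^2$. We apply the Efron--Stein inequality to $v_i(Y)$ conditionally on $Y_i$, multiply by $Y_i$ and sum over $i$:
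$$
\E\sum_{i\in I(Y)}Y_i\big(v_i(Y)-\E[v_i(Y)\mid Y_i]\big)^2\le\sqrt\delta\,r^2M .
$$
The Cauchy--Schwarz inequality gives $\Delta\le\delta^{1/4}rM$. \qed

\section{Proof of Theorem \ref{theo:cluster}}
\label{app:cluster}

\subsection{Inequality \eqref{eq:cluster1}}

Fix $z=1\pm\eta$ and let $\theta=\theta(\rho/z)$. By Assumption \ref{ass:load} and Lemma \ref{lem:wf}, this vector exists and its components are at most $a/r$. The reference serves each class-$i$ job at rate $1/\theta_i$. Thus $T'=\theta_i\sigma$, and the state $Y$ has independent Poisson components of means $y_i=\rho_i\theta_i$. Let $q_i=1/(z\theta_i)$.

Let $\psi$ be a convex combination of $\theta$-ordered priority allocations such that $\E[\psi(Y)]=\rho/z$. For $i\in I(Y)$, write $w_i=\psi_i(Y)/Y_i$ and $u_i=u_i(Y)$. The allocations $\psi(Y)$ and $\phi(Y)$ have the same total rate. Lemma \ref{lem:static}(d) with $g(u)=(r-u)^+$ therefore gives $\sum_iY_iu_i(w_i-u_i)\ge0$. The sets $\{i\in I(Y):q_i\le c\}$ are tight for $\psi(Y)$, so the same argument gives $\sum_iY_iq_i(u_i-w_i)\ge0$. Adding the two, we get $\sum_iY_i(u_i-q_i)^2\le\sum_iY_i(u_i-q_i)(w_i-q_i)$, and hence
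\begin{equation}
\label{eq:proj}
\sum_{i\in I(Y)}Y_i(u_i-q_i)^2\le\sum_{i\in I(Y)}Y_i(w_i-q_i)^2 .
\end{equation}

We have $\psi_i(Y)=1_{Y_i>0}W_i$, where $W_i\in[0,o_{ii}]$ is the capacity of $S_i$ left by the classes of higher priority, averaged over the orders. This variable is independent of $Y_i$. It changes by at most $o_{il}$ when class $l$ becomes active, so the Efron--Stein inequality gives
$$
\mathrm{Var}\,W_i\le\sum_{l\ne i}y_lo_{il}^2 .
$$
Its mean is $q_iy_i/(1-e^{-y_i})$, which lies between $q_i$ and $q_i(1+y_i)$. It follows that $q_i\le o_{ii}$ and $(\E[W_i]-q_i)^2\le y_io_{ii}^2$.

The event $Y_i=1$ thus contributes at most $y_i\sum_ly_lo_{il}^2$ to the mean of the $i$-th term on the right of \eqref{eq:proj}. The event $Y_i\ge2$ contributes at most $y_i^2o_{ii}^2$. In total,
$$
\E\sum_{i\in I(Y)}Y_i(u_i-q_i)^2\le2\sum_{i,l}y_iy_lo_{il}^2\le2a^2\omega Rr .
$$
Since $\E|Y|\le aR/r$, the Cauchy--Schwarz inequality yields
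$$
\E\sum_{i\in I(Y)}Y_i|zu_i-1/\theta_i|\le z\sqrt{2a^3\omega}\,R .
$$
Inequalities \eqref{eq:late} and \eqref{eq:early} now give \eqref{eq:cluster1}, as $2\sqrt2<3$.

\subsection{Inequality \eqref{eq:cluster2}}

Let $\theta=\theta(\rho)$. By Lemma \ref{lem:wf}, $\theta_+\le\theta\le\theta_-$. On $[0,a/r]^n$, the derivative of $f_\theta(I)$ with respect to $\theta_l$ is at least $\rho_le^{-a\Gamma}r/\Gamma$. Since $f_{\theta_\pm}(I)=R/(1\pm\eta)$, we obtain
$$
\sum_l\rho_l(\theta_{l,-}-\theta_{l,+})\le3\Gamma e^{a\Gamma}\eta N .
$$
Now write
$$
|T-\theta_i\sigma|\le(T-\theta_{i,-}\sigma)^++(\theta_{i,+}\sigma-T)^++(\theta_{i,-}-\theta_{i,+})\sigma .
$$
The last term has mean $O(\eta)\E^0[\sigma]/r$. For the first two, we use \eqref{eq:latetime}, \eqref{eq:earlytime} and \eqref{eq:cluster1} with $r\tau=\gamma^{-1}\log(1/\omega)\ge a$. Their means are $O(\sqrt\omega\log(1/\omega)/\eta)\E^0[\sigma]/r$. The choice $\eta=\frac{1-\alpha}2\omega^{1/4}$ proves \eqref{eq:cluster2}. The bound on the queue lengths follows from Little's law. \qed

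\section{Proof of Corollary \ref{coro:closed}}
\label{app:closed}

We first check Assumption \ref{ass:load}. In state $P_{a/r}$, let each server reserve a fraction $\beta_k/B_K$ of its capacity for part $k$, and divide it equally among the jobs of this part that it can serve. The mean rate of class $i\in I_k$ is
$$
\frac{\rho_i}{B_K}\big(1-e^{-a\beta_k\kappa_k/\kappa_K}\big)(1+o(1)),
$$
uniformly in $i$. The assumption thus holds eventually, for any fixed $\alpha\in(B_K,1)$ and a large fixed $a$. The additional conditions of Theorem \ref{theo:cluster} also hold with a fixed $\Gamma$. By \eqref{eq:cluster2}, it remains to show that $d\,\theta_i(\rho)\to t_k$ uniformly over $i\in I_k$.

Fix $z>B_K$ and let $\ell(b)=-\log(1-b/z)$. Let $t_1(z)\ge\cdots\ge t_K(z)>0$ be the successive slopes of the least concave majorant of the points $(D_k,\ell(B_k))$, $0\le k\le K$. They are given by \eqref{eq:closed}, with the logarithm replaced by $\ell(B_q)-\ell(B_p)$. In particular, they are continuous in $z$ and $t_k(1)=t_k$. Let $y_k=\beta_k\kappa_kt_k(z)$. Then $y_1+\cdots+y_k\ge\ell(B_k)$, with equality if $k=K$ or $t_k(z)>t_{k+1}(z)$.

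The ratio $y_k/\beta_k$ is non-decreasing in $k$. This is clear when $t_k(z)=t_{k+1}(z)$. Otherwise, the equality at $k$ and the convexity of $\ell$ give
$$
\frac{y_k}{\beta_k}\le\frac{\ell(B_k)-\ell(B_{k-1})}{\beta_k}\le\frac{\ell(B_{k+1})-\ell(B_k)}{\beta_{k+1}}\le\frac{y_{k+1}}{\beta_{k+1}} .
$$
For any set $A$ of parts, the point $(\beta(A),y(A))$ therefore lies above the polygonal line through the points $(B_k,y_1+\cdots+y_k)$. This line lies above the convex function $\ell$. Hence
$$
\beta(A)/z\le1-e^{-y(A)},
$$
with equality on the sets $\{k:t_k(z)\ge t\}$. It follows that $\beta/z$ is a convex combination of greedy vectors of the rank function $1-e^{-y(\cdot)}$, for orders along which $t_k(z)$ is non-increasing.

Let $\theta'_i=t_k(z)/d$ for $i\in I_k$. For each of these orders, let every server select the first part in which it can serve a job, and divide its capacity equally among the jobs of this part that it can serve. The convex combination of these allocations is $\theta'$-ordered, so its mean $b'$ in state $P_{\theta'}$ satisfies \eqref{eq:wf} with $\theta'$.

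At each server, the number of jobs of part $k$ is Poisson with mean $y_k+o(1)$. Part $k$ thus receives a mean rate $\beta_k/z+o(1)$ from this server. Each class $i\in I_k$ attached to the server gets a fraction $(1+o(1))\rho_i/(d_k\beta_k)$ of it. Summing over its $d_k$ servers gives $b'_i=(1+o(1))\rho_i/z$, uniformly in $i$.

Eventually, $b'\le\rho$ if $z>1$ and $b'\ge\rho$ if $z<1$. For each small fixed $\eta>0$, Lemma \ref{lem:wf} then gives
$$
t_k(1+\eta)\le d\,\theta_i(\rho)\le t_k(1-\eta),\qquad i\in I_k .
$$
We conclude by letting $\eta\to0$, and by noting that $\rho(I_k)\sim\beta_km$. \qed

\begin{thebibliography}{99}

\bibitem{BCM17} T. Bonald, C. Comte and F. Mathieu. Performance of balanced fairness in resource pools: a recursive approach. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1(2), 2017. arXiv:1711.02880.

\bibitem{BCSV17} T. Bonald, C. Comte, V. Shah and G. de Veciana. Poly-symmetry in processor-sharing systems. \emph{Queueing Systems} 86, 2017. arXiv:1610.00560.

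\bibitem{BMPV06} T. Bonald, L. Massouli\'e, A. Prouti\`ere and J. Virtamo. A queueing analysis of max-min fairness, proportional fairness and balanced fairness. \emph{Queueing Systems} 53, 2006.

\bibitem{BP03} T. Bonald and A. Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Systems} 44, 2003.

\bibitem{BP04} T. Bonald and A. Prouti\`ere. On stochastic bounds for monotonic processor sharing networks. \emph{Queueing Systems} 47, 2004.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{B10} M. Bramson. Network stability under max-min fair bandwidth sharing. \emph{Ann. Appl. Probab.} 20, 2010.

\bibitem{BLP10} M. Bramson, Y. Lu and B. Prabhakar. Randomized load balancing with general service time distributions. \emph{Proc. ACM SIGMETRICS}, 2010.

\bibitem{CT80} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.

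\bibitem{FFLMR01} G. Fayolle, A. de La Fortelle, J.-M. Lasgouttes, L. Massouli\'e and J. Roberts. Best-effort networks: modeling and performance analysis via large networks asymptotics. \emph{Proc. IEEE INFOCOM}, 2001. arXiv:1207.3650.

\bibitem{F80} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.

\bibitem{F05} S. Fujishige. \emph{Submodular Functions and Optimization}, second edition. Elsevier, 2005.

\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{M07} L. Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \emph{Ann. Appl. Probab.} 17, 2007.

\bibitem{SV15} V. Shah and G. de Veciana. High-performance centralized content delivery infrastructure: models and asymptotics. \emph{IEEE/ACM Trans. Netw.} 23, 2015.

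\bibitem{SV16} V. Shah and G. de Veciana. Impact of fairness and heterogeneity on delays in large-scale centralized content delivery systems. \emph{Queueing Systems} 83, 2016.

\bibitem{VZZ14} M. Vlasiou, J. Zhang and B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. arXiv:1411.4841, 2014.

\bibitem{WMSY18} W. Wang, S. T. Maguluri, R. Srikant and L. Ying. Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies. arXiv:1808.02120, 2018.

\bibitem{Z07} S. Zachary. A note on insensitivity in stochastic networks. \emph{J. Appl. Probab.} 44, 2007. arXiv:math/0611526.

\end{thebibliography}

\end{document}
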